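# Iterative Solution of Equilibrium Problems with a Contractive Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium problems on a closed convex subset of $\mathbb R^n$, for a continuous bifunction $f$ which vanishes on the diagonal and is convex in its second argument. Iusem and Sosa proved convergence of a projection method when some point $\bar x$ satisfies $f(y,\bar x)\le 0$ for all feasible $y$. We replace this point by an unknown nonlinear map, assuming only that $f(y,\phi(y))\le 0$ for $y$ near the fixed point of some Euclidean contraction $\phi$. We give a method whose whole sequence converges to a solution under this assumption, without compactness, coercivity or monotonicity. If $f$ is also Hölder continuous on bounded sets, accuracy $\varepsilon$ is reached after $O(\log^n(1/\varepsilon))$ queries, with a constant depending on $n$ and on the problem. For every fixed $n$, we show that no deterministic method achieves a better order, even for Lipschitz variational inequalities.

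**Keywords:** Equilibrium Problems, Minty Condition, Contractions, Query Complexity.

## 1 Introduction

We deal with the *Equilibrium Problem* in the form of Blum and Oettli [3]:

$$EP:\ \text{find } x\in K \text{ with } f(x,y)\ge 0 \text{ for every } y\in K.$$

Our standing assumptions are:

1. $K\subset\mathbb R^n$ is nonempty, closed and convex.

2. $f:K\times K\to\mathbb R$ is continuous, and for every $x\in K$:

   P1. $f(x,x)=0$.

   P2. $f(x,\cdot)$ is convex.

The case $f(x,y)=\langle F(x),y-x\rangle$ is the variational inequality for $F$.

Put $L_f(y)=\{x\in K: f(y,x)\le 0\}$. The points of $\bigcap_{y\in K}L_f(y)$ are called *Minty solutions*, and they solve EP. Iusem and Sosa [12] proposed a method which approximately maximizes $f(\cdot,x^m)$ over a compact set and then projects onto $L_f(y^m)$, where $y^m$ is the point found. Their main result [12, Theorem 3.2] is that the iterates converge to a solution if the sets $L_f(y^m)$ have a common point, and in particular if a Minty solution exists. No rate is given.

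A Minty solution is a constant selection of the point-to-set map $L_f$. We require only a local contractive selection. Norms are Euclidean, $B(c,R)$ is a closed ball, and a *$q$-contraction* is a map with Lipschitz constant at most $q<1$.

**(C)** There are $\bar x\in K$, $\rho>0$, $q\in[0,1)$ and a $q$-contraction $\phi:K\cap B(\bar x,\rho)\to K$ such that $\phi(\bar x)=\bar x$ and

$$f(y,\phi(y))\le 0\quad\text{for all } y\in K\cap B(\bar x,\rho).$$

None of $\bar x,\rho,q,\phi$ is available to our method.

**Examples**

**a) Minty solutions.** These satisfy (C) with $\phi\equiv\bar x$. More generally, the hypothesis of [12, Theorem 3.2(i)] implies (C); see Corollary 4.3.

**b) Weak Minty solutions [8].** Let $K=\mathbb R^n$, and let $F$ be $\Lambda$-Lipschitz with $F(\bar x)=0$ and $\langle F(y),y-\bar x\rangle\ge-\sigma\|F(y)\|^2$ for all $y$. Then $\phi(y)=\bar x-\sigma F(y)$ satisfies (C) when $0\le\sigma<1/\Lambda$, which is the range treated in [1].

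**c) Hidden strong monotonicity.** Let $K=\mathbb R^n$, and suppose that $\langle F(y),G(y)\rangle\ge0$ for all $y$, where $G$ is an unknown strongly monotone Lipschitz map. Then $\phi=I-sG$ satisfies (C) for small $s>0$.

**d) Games.** Let $f(x,y)=\sum_i[f_i(y_i,x_{-i})-f_i(x)]$, where the losses $f_i$ are continuous and convex in the player's own strategy. Then (C) holds if the players have reply rules which never increase their own losses and which together form a contraction of $K$. The rules need not be best replies.

**e) A repelling solution.** Let $J$ be the rotation of $K=\mathbb R^2$ by a right angle, and let $F(y)=\|y\|^2(Jy-y)$. The only solution is $0$, and (C) holds with $\phi(y)=(y-Jy)/2$. Since $\langle F(y),y\rangle=-\|y\|^4$ and $\|F(y)\|^2=2\|y\|^6$, the origin is not a Minty solution, nor a weak Minty solution for any $\sigma$, even locally.

After [12], the maximization step was replaced by line searches, still assuming a Minty solution; see [9], [7] for EP and [5] for variational inequalities. Anagnostides, Farina, Sandholm and Zhang [2] solved Lipschitz variational inequalities with a Minty solution on compact sets in time polynomial in $n$ and $\log(1/\varepsilon)$. Soleymani, Farina and Jaillet [16] obtained a counterpart with resolvent oracles. Both papers also cover a range of weak Minty problems. Without any structural assumption, deterministic computation of approximate fixed points of Lipschitz maps takes on the order of $\varepsilon^{-(n-1)}$ evaluations in fixed dimension $n\ge2$ [11], [6]. Since the identity is always a selection of $L_f$, allowing $q=1$ in (C) would lead back to this general case.

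A *query* at $y\in K$ gives access to the convex function $f(y,\cdot)$. For a variational inequality, it is one evaluation of $F$. We measure accuracy by the residual

$$r(x)=-\min\{f(x,z):z\in K\cap B(x,1)\},$$

which equals $\|F(x)\|$ for a variational inequality on $\mathbb R^n$. We prove two results.

- Under (C), the sequence generated by our method converges to a solution. If $f$ is Hölder continuous on bounded sets, its residual is at most $\varepsilon$ after $O(\log^n(1/\varepsilon))$ queries, where the constant depends on $n$ and on the problem (Theorem 4.2).
- For every fixed $n\ge 1$ and $q\in(0,1)$, deterministic methods need $\Omega(\log^n(1/\varepsilon))$ queries on Lipschitz variational inequalities satisfying (C) (Theorem 5.2).

To our knowledge, no polylogarithmic bound was known under (C). We count only queries, not arithmetic operations, and on the smaller class treated in [2] the method of that paper remains faster.

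The main step is to locate the fixed point of a contraction $\psi$ when a query reveals only a half-space containing $\psi(x)$. The ellipsoid method for contractions [15] needs the value $\psi(x)$ and does not apply. We show that two contractions which move a point in opposite directions determine a contraction of a hyperplane, and this permits an induction on the dimension.

Several ingredients have precedents. Cuts with a positive margin come from [2]. Recursion on the dimension was used in [14], with exact values and the maximum norm. Maps replace points as deviations in dual reduction [13] and in expected variational inequalities [17], where the solutions are probability distributions. Our lower bound is related in spirit to the planar bound for Tarski fixed points in [10].

Section 2 turns queries into half-spaces, and Section 3 solves the location problem. The method for EP is in Section 4 and the lower bound in Section 5.

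## 2 Preliminaries

We first extend [12, Theorem 2.1] to contractive selections, using Browder's approximating curve [4].

**Theorem 2.1.** *If (C) holds, then $\bar x$ solves EP.*

**Proof**: The map $\phi$ sends $U=K\cap B(\bar x,\rho)$ into itself. For $z\in U$ and $t\in(0,1)$, let $y_t\in U$ be the fixed point of $(1-t)\phi+tz$. Then $(1-q)\|y_t-\bar x\|\le t\rho$ and

$$0=f(y_t,y_t)\le(1-t)f(y_t,\phi(y_t))+tf(y_t,z)\le tf(y_t,z).$$

Dividing by $t$ and letting $t\to0$ gives $f(\bar x,z)\ge0$. So $\bar x$ is a local, and hence global, minimizer of the convex function $f(\bar x,\cdot)$. □

By P1 and P2,

$$f(x,z)\ge-r(x)\max\{1,\|z-x\|\}\qquad(x,z\in K).\tag{1}$$

Thus a limit of points whose residuals tend to $0$ solves EP. We write $x_\psi$ for the fixed point of a $q$-contraction $\psi$ of a Euclidean space. For all $x$,

$$(1-q)\|x-x_\psi\|\le\|\psi(x)-x\|\le2\|x-x_\psi\|.\tag{2}$$

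Let $P_C$ denote the orthogonal projection onto $C$. Let $\omega_D(t)$ be the supremum of $|f(x,y)-f(x',y')|$ over points of $K\cap B(0,D)$ with $\|x-x'\|+\|y-y'\|\le t$. It tends to $0$ with $t$.

We discard the case in which $K$ is a singleton. Working in the affine hull of $K$ and translating, we may then assume that $B(0,b)\subset K$ for a known $b\in(0,1]$. This does not increase $n$.

**The test.** Given an integer $j\ge1$ and $h\in(0,1)$, put

$$\tau=\frac{h}{6nj^2},\qquad \eta=b\tau h.\tag{3}$$

For $v\in h\mathbb Z^n$, let $x_v=P_K(v)$, and let $z_v$ be the minimizer of least norm of $f(x_v,\cdot)$ on $K\cap B(x_v,1)$. The functions $\beta_v(x)=\prod_i\max\{0,1-|x_i-v_i|/h\}$ sum to $1$, and at most $2^n$ of them are positive at any point. For $x\in\mathbb R^n$, define

$$Z(x)=\sum_v\beta_v(x)z_v,\qquad M(x)=(1-\tau)L_f(P_K(x))+\tau(1-h)Z(x).$$

The set $M(x)$ is a nonempty closed convex subset of $K$. To *test* $x$, compute $w=P_{M(x)}(x)$.

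- If $\|w-x\|\le\eta$, we say that $x$ *passes*. We then let $\hat x$ be a point of least residual among the $x_v$ with $\beta_v(x)>0$.
- Otherwise the test returns the *cut* $e=(w-x)/\|w-x\|$.

A test uses at most $2^n+1$ queries. We say that a map $\psi$ *obeys* a cut $e$ at $x$, with margin $\eta$, if

$$\langle e,\psi(x)-x\rangle\ge\eta.\tag{4}$$

By the variational characterization of projections, a returned cut is obeyed whenever $\psi(x)\in M(x)$.

**Lemma 2.2.** *If $x$ passes, then $\|\hat x-x\|\le2\sqrt n\,h$, and $r(\hat x)\le2\omega_D(Dh)$ for every $D\ge\|\hat x\|+2\sqrt n+2$.*

**Proof**: Let $y=P_K(x)$. Since $w\in K$, both $\|x-y\|$ and $\|y-w\|$ are at most $\eta\le h$. If $\beta_v(x)>0$, then $\|x_v-y\|\le\sqrt n\,h$. This gives the first claim, and also $\|z_v\|\le D-1$ for these $v$.

Write $w=(1-\tau)w'+\tau(1-h)Z(x)$ with $w'\in L_f(y)$. The vector $u=(y-w)/(\tau h)$ lies in $B(0,b)$. Hence $z=(1-h)Z(x)+hu$ lies in $K$, and $\|z-Z(x)\|\le Dh$. Since $y=(1-\tau)w'+\tau z$, P1 and P2 give $f(y,z)\ge0$. All the points in the next formula lie in $B(0,D)$, so

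$$0\le f(y,z)\le\sum_v\beta_v(x)f(y,z_v)+\omega_D(Dh)\le\sum_v\beta_v(x)f(x_v,z_v)+2\omega_D(Dh).$$

The last sum is at most $-r(\hat x)$. □

When (C) holds, we fix its data and let $j^*$ be the least positive integer $j$ with $\bar x\in[-j,j]^n$, $\rho\ge1/j$ and $q\le1-1/j$. We put $q_j=1-1/(2j)$.

**Lemma 2.3.** *Assume (C), and let $j\ge j^*$ and $h\in(0,1)$. There is a $q_j$-contraction $\psi$ of $\mathbb R^n$, with $\|x_\psi-\bar x\|\le h$, which obeys every cut returned at a point of $B(\bar x,1/j)$.*

**Proof**: With $U=K\cap B(\bar x,\rho)$, define

$$\psi(x)=(1-\tau)\phi(P_U(x))+\tau(1-h)Z(x).$$

For $x\in B(\bar x,1/j)$ we have $P_K(x)\in U$. Hence $P_U(x)=P_K(x)$ and $\psi(x)\in M(x)$, so the cuts are obeyed.

For adjacent grid points, $\|z_v-z_{v'}\|\le2+h\le3$. On each cell the partial derivatives of $Z$ therefore have norm at most $3/h$, and $Z$ is $(3\sqrt n/h)$-Lipschitz. So $\psi$ has Lipschitz constant at most $1-1/j+3\sqrt n\,\tau/h\le q_j$.

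Finally, $\|Z(\bar x)-\bar x\|\le1+\sqrt n$ and $\|\bar x\|\le j\sqrt n$. Thus $\|\psi(\bar x)-\bar x\|\le3nj\tau=h/(2j)$, and (2) gives $\|x_\psi-\bar x\|\le h$. □

## 3 Locating a fixed point by means of cuts

Let $E$ be a Euclidean affine space of dimension $d\ge0$, and fix $q\in(0,1)$ and $\eta>0$. Put $\mu=1-q$. In this section a cut is any vector of norm at most $1$ in the direction space of $E$, and obeying it means (4).

A *strategy* selects points of $E$ one at a time and receives an arbitrary cut at each of them. For a run associated with a ball $B(c,R)$, define

$$X=B(c,R)\cap\{x_\psi:\ \psi\text{ is a $q$-contraction of $E$ obeying all cuts of the run}\}.$$

We write $\ell=2+\max\{0,\log_2(R/\eta)\}$.

**Proposition 3.1.** *There is a constant $A=A(d,q)\ge1$ such that, for all $c$, $R>0$ and $\eta>0$, the following strategies exist. Both select points only in $B(c,5R/\mu)$.*

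*i) If $d\ge1$, a strategy $\mathrm{Shrink}(c,R)$ which selects at most $A\ell^{d-1}$ points, after which any two points of $X$ are within distance $R/4$.*

*ii) A strategy $\mathrm{Clear}(c,R)$ which selects at most $A\ell^d$ points, after which $X=\emptyset$.*

**Proof**: We use induction on $d$, for all $q$ simultaneously. If $d=0$, select the only point of $E$. No map satisfies (4), so $A(0,q)=1$ works. Now let $d\ge1$.

i) Put

$$q'=1-\frac\mu2,\qquad \delta=\frac{\mu^4R}{700},\qquad R'=\frac{2\delta}{\mu},\qquad s=\frac{5R'}{1-q'}=\frac{20\delta}{\mu^2},$$

$$\Omega=\{(y,w):\ \|y-c\|\le2R/\mu,\ \ \mu R/8\le\|w\|\le6R/\mu\}.$$

Choose a finite set $\mathcal N\subset\Omega$ such that each pair in $\Omega$ is within $\delta/3$, in both components, of a pair in $\mathcal N$. By scaling, $|\mathcal N|$ can be taken to depend only on $d$ and $q$.

For each $(y,w)\in\mathcal N$, the strategy Shrink runs $\mathrm{Clear}(y,R')$ in the hyperplane $H=y+w^\perp$, with parameters $q'$ and $\eta$. Each cut is projected onto $w^\perp$ before it is handed to this run. The points selected by the run lie in the disc $Q=H\cap B(y,s)$. Since $R'\le R$ and $s\le R$, Shrink selects at most $|\mathcal N|A(d-1,q')\ell^{d-1}$ points, all in $B(c,3R/\mu)$.

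Suppose that two $q$-contractions $\psi_+,\psi_-$ obey all the cuts and have fixed points $x_+,x_-\in B(c,R)$ with $\|x_+-x_-\|>R/4$. Let $\bar y$ be the fixed point of $(\psi_++\psi_-)/2$, so that $\psi_\pm(\bar y)=\bar y\pm\bar w$ for some $\bar w$. By (2), $\|\psi_\pm(c)-c\|\le2R$, and hence $\|\bar y-c\|\le2R/\mu$. Again by (2),

$$\mu R/8\le\mu\max_\pm\|\bar y-x_\pm\|\le\|\bar w\|\le2\|\bar y-x_+\|\le6R/\mu.$$

So $(\bar y,\bar w)\in\Omega$, and some $(y,w)\in\mathcal N$ satisfies

$$\|\psi_\pm(y)-(y\pm w)\|\le\delta.\tag{5}$$

Let $H$ and $Q$ be the hyperplane and disc of this pair. For $x\in Q$,

$$\|\psi_\pm(x)-(y\pm w)\|\le\delta+s\le\frac{21\delta}{\mu^2}\le\frac{\mu^2R}{32}\le\frac\mu4\|w\|.\tag{6}$$

The functions $a_\pm(x)=\pm\langle\psi_\pm(x)-y,w\rangle/\|w\|$ are $1$-Lipschitz, and by (6) they are at least $3\|w\|/4$ on $Q$. For $x\in Q$, define

$$\lambda(x)=\frac{a_-(x)}{a_+(x)+a_-(x)},\qquad \chi(x)=\lambda(x)\psi_+(x)+(1-\lambda(x))\psi_-(x).$$

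Then $\chi(x)$ is the point where the segment from $\psi_-(x)$ to $\psi_+(x)$ crosses $H$. In particular,

$$\chi=\lambda P_H\psi_++(1-\lambda)P_H\psi_-.\tag{7}$$

We claim that $\chi$ is a $q'$-contraction. For $x,x'\in Q$,

$$|\lambda(x)-\lambda(x')|=\frac{|a_-(x)(a_+(x')-a_+(x))+a_+(x)(a_-(x)-a_-(x'))|}{(a_+(x)+a_-(x))(a_+(x')+a_-(x'))}\le\frac{\|x-x'\|}{\|w\|}.$$

Since $P_H(y\pm w)=y$, (6) gives $\|P_H\psi_+(x')-P_H\psi_-(x')\|\le\mu\|w\|/2$. By (7),

$$\|\chi(x)-\chi(x')\|\le q\|x-x'\|+|\lambda(x)-\lambda(x')|\,\frac{\mu\|w\|}2\le q'\|x-x'\|,$$

as claimed.

By (5) and (7), $\|\chi(y)-y\|\le\delta$. Hence $\chi\circ P_Q$ is a $q'$-contraction of $H$ whose fixed point lies within $\delta/(1-q')=R'$ of $y$. Let $e$ be a cut received at a point $x$ during the run in $H$. Then $x\in Q$, and both $\psi_+$ and $\psi_-$ obey $e$, so

$$\langle P_{w^\perp}e,\chi(x)-x\rangle=\langle e,\chi(x)-x\rangle\ge\eta.$$

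Thus $\chi\circ P_Q$ obeys all cuts of that run. This contradicts (ii) in dimension $d-1$.

ii) While the current radius $R$ is at least $\eta/2$, run $\mathrm{Shrink}(c,R)$. Stop if its set $X$ is empty. Otherwise replace $c$ by a point of $X$ and $R$ by $R/4$. Once $R<\eta/2$, select the current center and stop.

Suppose that a $q$-contraction $\psi$ obeys all the cuts and has its fixed point in the initial ball. By (i), this point belongs to every successive set $X$ and ball. At the last center, (2) gives $\|\psi(c)-c\|<\eta$, which contradicts (4).

There are at most $\ell$ calls to Shrink. In terms of the initial radius, the centers move by at most $4R/3$ in total, and $4R/3+3R/\mu\le5R/\mu$. So both statements hold with $A(d,q)=|\mathcal N|A(d-1,q')+1$. □

Now take $E=\mathbb R^n$, and suppose that each selected point either passes or receives a cut. A run of Shrink or Clear is abandoned as soon as one of its points passes. To obtain a convergent sequence, we need a passing point whose distance from a prescribed point $p$ is at most a constant times $\|x_\psi-p\|$.

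**Procedure $\mathrm{Search}(p,R)$.** Test $p$. Then, for $s=R,R/2,R/4,\dots$, as long as $s\ge\eta/2$, do the following.

a) Run $\mathrm{Shrink}(p,s)$.

b) If the run is abandoned, or ends with $X\subset B(p,s/2)$, go on to the next $s$. Otherwise run $\mathrm{Clear}(p,s)$ and leave the loop.

Among the points that have passed, return one nearest to $p$. If there is none, the search *fails*.

**Proposition 3.2.** *Search$(p,R)$ makes at most $3A(n,q)\ell^n$ tests, all in $B(p,5R/\mu)$. If a $q$-contraction $\psi$ obeys all the cuts received and $\Delta=\|x_\psi-p\|\le R$, then the search returns a point $x$ with $\|x-p\|\le20\Delta/\mu$.*

**Proof**: There are at most $\ell$ calls to Shrink and one call to Clear, which gives the first statement.

If $\Delta<\eta/2$, then by (2) the map $\psi$ cannot obey a cut at $p$, so $p$ passes. Otherwise the list of radii contains an $s_0$ with $s_0/2<\Delta\le s_0$.

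Suppose that Clear is called with some $s\ge s_0$. The preceding set $X$ contains $x_\psi$ and a point outside $B(p,s/2)$, so $\Delta>s/4$. By Proposition 3.1(ii), the run of Clear cannot receive only cuts. Hence a point within $5s/\mu\le20\Delta/\mu$ of $p$ passes.

In the remaining case, the loop reaches $s_0$ and does not call Clear there. Since $x_\psi\in B(p,s_0)\setminus B(p,s_0/2)$, the run of $\mathrm{Shrink}(p,s_0)$ must have been abandoned. Hence a point within $5s_0/\mu\le10\Delta/\mu$ of $p$ passes. □

## 4 A localization method for EP

The method keeps a guess $j$ for $j^*$ and a set of possible locations of $\bar x$. It searches around the first remaining location along a space-filling curve, and then discards the locations which the outcome rules out. Fix a continuous surjection $\gamma:[0,1]\to[-1,1]^n$, and put $R_j=1/(20j^2)$.

**Algorithm A.**

**Initial step:** Set $k=0$, $j=1$ and $S=[0,1]$.

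**Iterative step:**

a) If $S=\emptyset$, increase $j$ by one and reset $S=[0,1]$. Put

$$p=j\,\gamma(\min S),\qquad h=2^{-2^k}R_j.\tag{8}$$

b) Run $\mathrm{Search}(p,R_j)$ with contraction constant $q_j$, using the test of Section 2 with parameters $j,h$ and the margin $\eta$ from (3).

c) If the search fails, put $\theta=R_j/2$. If it returns $x$, put

$$x^k=\hat x,\qquad\theta=\frac{\|x-p\|}{40j}-h,\tag{9}$$

and increase $k$ by one.

d) Remove from $S$ all $t$ with $\|j\gamma(t)-p\|<\theta$.

**Proposition 4.1.** *Every iteration of Algorithm A is well defined and uses finitely many queries. Its tests take place in $B(p,1/(2j))$, and $\theta\le R_j/2$.*

**Proof**: Step (d) removes a relatively open set, so $S$ stays compact and $\min S$ exists in (8). Since $1-q_j=1/(2j)$, Proposition 3.2 shows that the search makes finitely many tests, all within $10jR_j=1/(2j)$ of $p$. In (9) we therefore have $\theta\le1/(80j^2)\le R_j/2$. □

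**Theorem 4.2.** *Let $\{x^k\}$ be generated by Algorithm A.*

*i) If (C) holds, then $\{x^k\}$ is infinite and converges to a solution of EP.*

*ii) If (C) holds, there is a constant $D$, depending only on $n$, $b$ and $j^*$, such that $x^k$ is produced after at most $D\,2^{kn}$ queries in total and*

$$r(x^k)\le2\omega_D\big(D\,2^{-2^k}\big).\tag{10}$$

*If in addition $f$ is Hölder continuous on bounded sets, then after $O(\log^n(1/\varepsilon))$ queries the current iterate and all later ones have residual at most $\varepsilon$.*

*iii) Whether or not (C) holds, every cluster point of $\{x^k\}$ solves EP. So if EP has no solution, either the sequence is finite or $\|x^k\|\to\infty$.*

**Proof**: We begin with (iii). The point $x^k$ comes from a test with $h\le2^{-2^k}$. By Lemma 2.2, the residuals tend to $0$ along every bounded subsequence. The claim follows from (1).

i) We first show that, while $j=j^*$, step (d) never removes a parameter $t$ with $j\gamma(t)=\bar x$. Suppose that $\|\bar x-p\|<\theta$ in such an iteration. By Proposition 4.1, all its tests take place in $B(\bar x,1/j)$. The map $\psi$ of Lemma 2.3 therefore obeys all the cuts, and

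$$\|x_\psi-p\|<\theta+h\le R_j.$$

By Proposition 3.2, the search returns a point $x$ with $\|x-p\|<40j(\theta+h)$. This contradicts (9). Hence $S$ never becomes empty while $j=j^*$, and $j\le j^*$ throughout.

For a given $j$, the centers $p$ of the failed searches lie in $[-j,j]^n$, and by step (d) they are at mutual distance at least $R_j/2$. So the total number of failures is bounded by a number $N_0$ depending only on $n$ and $j^*$. In particular, $\{x^k\}$ is infinite.

From some iteration on, $j$ is constant and no search fails. Let $p^k$ be the center used to produce $x^k$. Since $\min S$ is then nondecreasing and $\gamma$ is continuous, $p^k$ converges to some $p^*$. Step (d) ensures that $\|p^{k+1}-p^k\|\ge\theta$, with $\theta$ as in (9). Together with Lemma 2.2, this gives

$$\|x^k-p^k\|\le40j\|p^{k+1}-p^k\|+(40j+2\sqrt n)\,2^{-2^k}\longrightarrow0.$$

Thus $x^k\to p^*$, and $p^*$ solves EP by (iii).

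ii) By Proposition 4.1 and Lemma 2.2, $\|x^k\|\le(j^*+2)\sqrt n+1$ for all $k$. Lemma 2.2 then gives (10) for every $D\ge(j^*+4)\sqrt n+3$.

By (3) and (8), an iteration with counter $k$ has

$$\frac{R_j}{\eta}=\frac{6nj^2}{bR_j}\,4^{2^k}.$$

By Proposition 3.2 it uses at most $D_1 2^{kn}$ queries, where $D_1$ depends only on $n$, $b$ and $j^*$. Up to the production of $x^k$, there is one successful iteration for each counter $0,\dots,k$, and there are at most $N_0$ failures. The total number of queries is therefore at most $(2+N_0)D_12^{kn}$, and we enlarge $D$ accordingly.

Finally, suppose that $\omega_D(t)\le\Gamma t^\nu$ with $\nu>0$. By (10), $r(x^k)\le\varepsilon$ whenever $2^k\ge\log_2D+\nu^{-1}\log_2(2\Gamma/\varepsilon)$. The least such $k$ satisfies $2^{kn}=O(\log^n(1/\varepsilon))$. □

**Corollary 4.3.** *Suppose that EP has a Minty solution or, more generally, that $\bigcap_mL_f(y^m)\ne\emptyset$ for some run of Algorithm 1 of [12]. Then (C) holds, and Theorem 4.2(i) and (ii) apply.*

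**Proof**: Under this hypothesis, the proof of [12, Theorem 3.2(i)], up to its formula (19), produces a point $x^*\in K$ and a ball with $x^*$ in its interior such that $f(z,x^*)\le0$ for every $z\in K$ in that ball. Take $\phi\equiv x^*$. □

Example (e) shows that the converse fails. In that example (C) holds, but it cannot hold with a constant map, since by Theorem 2.1 the constant would have to be $0$.

We add some comments on the method. Its limit need not be $\bar x$. It uses $f$ only through convex minimizations and projections onto the sets $L_f(y)$, so the nonconcave maximization of [12] has disappeared.

The sets $X$ are determined without further queries. By Kirszbraun's extension theorem, if the cuts are $e^i$ at $y^i$, then a point $x\in B(c,R)$ lies in $X$ exactly when there are points $w^i$ such that, for all $i$ and $l$,

$$\langle e^i,w^i-y^i\rangle\ge\eta,\qquad\|w^i-w^l\|\le q\|y^i-y^l\|,\qquad\|w^i-x\|\le q\|y^i-x\|.$$

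The constant $D$ grows very quickly with $n$, and we make no claim of practical efficiency. The next section shows that a cost exponential in $n$ cannot be avoided by deterministic methods.

## 5 A lower bound for EP

Fix $n\ge1$ and $q\in(0,1)$. Let $\mathcal F(n,q)$ be the class of $1$-Lipschitz maps $F:\mathbb R^n\to\mathbb R^n$ for which some $q$-contraction $\phi:\mathbb R^n\to B(0,1)$ satisfies $\langle F(y),\phi(y)-y\rangle\le0$ for all $y$.

The corresponding variational inequalities satisfy (C) with $j^*\le\lceil1/(1-q)\rceil$. By Theorem 2.1, each such $F$ has a zero in $B(0,1)$, so the bifunctions are Lipschitz on bounded sets, uniformly over the class. The bound $O(\log^n(1/\varepsilon))$ of Theorem 4.2 is therefore uniform on $\mathcal F(n,q)$. To prove the reverse bound, we first construct an adversary which supplies cuts.

**Lemma 5.1.** *Let $N\ge1$ be an integer, $\kappa=q/\sqrt n$ and $\eta_d=(\kappa4^{-N}/8)^d$. For $0\le d\le n$, there is a rule which answers any sequence of fewer than $(N+1)^d$ points of $\mathbb R^d$, one at a time, with signed coordinate vectors, and has the following property. At the end, some map $\psi:\mathbb R^d\to[0,\kappa]^d$ with $\kappa$-Lipschitz components obeys all the answers with margin $\eta_d$.*

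**Proof**: Note that any such $\psi$ is a $q$-contraction. For $d=0$ there is nothing to answer. Assume the rule is given for some $d<n$. Put $\sigma=\eta_d/8$, so that $\eta_{d+1}=\kappa\sigma4^{-N}$.

We maintain $\kappa$-Lipschitz functions $W^-\le W^+$ on $\mathbb R^d$, starting from the constants $0$ and $\kappa\sigma$. Given a point $(u,t)\in\mathbb R^d\times\mathbb R$, let $g=W^+(u)-W^-(u)$ be the *gap* at $u$. Let $e_{d+1}$ be the last coordinate vector.

*Case 1: $g\ge4\eta_{d+1}$.* If $t\ge W^-(u)+g/2$, answer $-e_{d+1}$ and replace $W^+$ by

$$\min\{W^+,\ W^-(u)+g/4+\kappa\|\cdot-u\|\}.$$

Otherwise answer $e_{d+1}$ and replace $W^-$ by $\max\{W^-,\ W^+(u)-g/4-\kappa\|\cdot-u\|\}$.

*Case 2: $g<4\eta_{d+1}$.* If a point within $2\sigma$ of $u$ has already been forwarded to the rule in dimension $d$, repeat its answer. Otherwise forward $u$ to that rule and use its answer.

Consider the effect of the first update of Case 1 at a point $u'$. Let $a=W^-(u)+\kappa\|u'-u\|-W^-(u')$, which is nonnegative. The old gap at $u'$ is at most $a+g$, and the new gap is the minimum of the old one and $a+g/4$. So at least a quarter of the gap remains, and in particular $W^-\le W^+$ persists. If $\|u'-u\|\ge\sigma$, the gap does not change, because $W^-\ge0$ and $W^+\le\kappa\sigma$. The second update is symmetric.

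A forwarded point has gap smaller than $\kappa\sigma4^{1-N}$. It must therefore be preceded by at least $N$ points of Case 1 whose $u$-components are at distance less than $\sigma$ from it. Forwarded points are more than $2\sigma$ apart, so these groups are disjoint. Each forwarded point thus accounts for $N+1$ submitted points, and fewer than $(N+1)^d$ points are forwarded.

Let $\psi$ be the map supplied in dimension $d$, and consider $(u,t)\mapsto(\psi(u),W^-(u))$ with the final $W^-$. Since $W^-$ only increases and $W^+$ only decreases, this map obeys the answers of Case 1 with margin $g/4\ge\eta_{d+1}$. Since $\psi-I$ is $2$-Lipschitz, it obeys those of Case 2 with margin $\eta_d-4\sigma=\eta_d/2\ge\eta_{d+1}$. □

**Theorem 5.2.** *Let $0<\varepsilon\le(q/(112n))^{2n}$. Any deterministic method which finds a point $x$ with $\|F(x)\|\le\varepsilon$ for every $F\in\mathcal F(n,q)$ needs, in the worst case, at least*

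$$\left(\frac{\log_2(1/\varepsilon)}{6n}\right)^n-1$$

*evaluations of $F$.*

**Proof**: Let $N=\lfloor\log_2(1/\varepsilon)/(6n)\rfloor$, which is at least $2$. Put $m=(N+1)^n-1$, $\eta=\eta_n$ and $c=\eta/(14m)$. We show that $m$ evaluations are needed.

When the method submits its $i$-th point $y^i$, let $e^i$ be the answer given by Lemma 5.1 in dimension $n$. Define $\alpha_0=0$ and

$$\alpha_i(y)=\max\{\alpha_{i-1}(y),\ 1-4\|y-y^i\|/\eta\}.$$

Report the value $-c\sum_{l\le i}(\alpha_l(y^i)-\alpha_{l-1}(y^i))e^l$. Continue until $m$ evaluations have been made or the method stops earlier. In the latter case, treat its output as one more submitted point. Let $m'\le m$ be the number of points, and let $\phi$ be the map supplied by the lemma. It is a $q$-contraction into $B(0,1)$. Define

$$F(y)=-c\Big[\sum_{l\le m'}(\alpha_l(y)-\alpha_{l-1}(y))e^l+(1-\alpha_{m'}(y))P_{B(0,1)}(\phi(y)-y)\Big].$$

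Since $\alpha_l(y^i)=1$ for $l\ge i$, this map takes the reported values.

Each $\alpha_l$ takes values in $[0,1]$ and is $(4/\eta)$-Lipschitz. So $F$ has Lipschitz constant at most $c(8m/\eta+4/\eta+2)\le1$. If $\alpha_l(y)>\alpha_{l-1}(y)$, then $\|y-y^l\|<\eta/4$, and hence

$$\langle e^l,\phi(y)-y\rangle\ge\eta/2.\tag{11}$$

It follows that $\langle F(y),\phi(y)-y\rangle\le0$ for all $y$. Thus $F\in\mathcal F(n,q)$.

At a submitted point, $-F(y^i)/c$ is a convex combination of signed coordinate vectors. By (11), no two opposite vectors both have positive weight, so its norm is at least $1/\sqrt n$. Using $m<2^{Nn}$, we obtain

$$\|F(y^i)\|\ge\frac{\eta}{14m\sqrt n}>\Big(\frac q{112n}\Big)^n8^{-Nn}\ge\sqrt\varepsilon\cdot\sqrt\varepsilon=\varepsilon.$$

If the method stopped before making $m$ evaluations, its output would therefore be wrong for this $F$. □

Theorems 4.2 and 5.2 together show that, for every fixed $n\ge1$ and $q\in(0,1)$, the deterministic query complexity of $\mathcal F(n,q)$ is $\Theta(\log^n(1/\varepsilon))$. For $\varepsilon=(q/(112n))^{2n}$, the lower bound is at least $2^n-1$, while $\log(1/\varepsilon)$ is of order $n\log(2n/q)$. So the deterministic bound polynomial in $n$ and $\log(1/\varepsilon)$, known for constant selections [2], has no analogue on $\mathcal F(n,q)$ for any $q>0$.
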